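\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]
\newtheorem{nota}{Notation}[section]
\newtheorem{rem}{Remark}[section]
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\begin{center}
{\Large\bf Optimality of multi-way designs by averaging over levels}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\large\bf Abstract}

\medskip

Bagchi and Bagchi (2020) proved that the duals of a series of main effect plans of Morgan and Uddin (1996) are M-optimal among equireplicate, totally binary multi-way designs. We give a short proof of this theorem. If the levels of the block factors of a competing design are permuted in all possible ways, the resulting concurrence matrices average to that of the optimal design. Convexity then gives the result, without any eigenvalue being computed.

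The same paper asserts M-optimality of two further series among all equireplicate designs. We give counterexamples to both assertions and prove them for a smaller class of competitors. We also show that all three series are D-optimal among all connected designs.

\section{Introduction}

Optimal designs for several crossed block factors were obtained by Cheng (1978), following the work of Kiefer (1975) on rows and columns. Mukhopadhyay and Mukhopadhyay (1984) treated block factors which form an orthogonal array. For row-column designs with adjusted orthogonality, an optimality theorem within the equireplicate class is due to Bagchi and Shah (1989) [see also Section 5.3 of Bailey, Cameron and Nilson (2017)].

Bagchi and Bagchi (2020) considered three series of designs, $d_1^*$, $d_2^*$ and $d_3^*$, whose block factors are not mutually orthogonal. Their first and most elaborate optimality result, Theorem 5.1, says that $d_1^*$ is M-optimal among equireplicate, totally binary designs. To prove it they derive a formula for the C-matrix and find the spectrum of $d_1^*$ by means of Gauss sums. They then bound several groups of eigenvalues of a competitor and apply a criterion for majorization. (We refer throughout to their preprint. We have not compared it with the related journal article, Bagchi and Bagchi (2021).)

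We prove that theorem in full by one averaging step, using only Ky Fan's maximum principle. Averaging over permutations is the method of Kiefer (1975), developed for general groups by Giovagnoli, Pukelsheim and Wynn (1987). Passing between a design and its dual is also classical [see Shah, Raghavarao and Khatri (1976) and Eccleston and Kiefer (1981)]. What we add is the observation that one should permute the levels of the block factors, rather than the treatments, because total binarity determines the resulting average.

Section 2 fixes the notation and Section 3 contains the averaging lemma. The proof is completed in Section 4 [see Theorem \ref{main}]. Section 5, which is not needed for that proof, concerns Theorems 5.2 and 5.4 of the preprint, on $d_2^*$ and $d_3^*$. These two statements are false [see Theorems \ref{false2} and \ref{false3}], and we prove substitutes for them [see Theorems \ref{restricted} and \ref{Dopt}].

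\section{Preliminaries}

We use the additive fixed effects model with uncorrelated errors of equal variance. A setting consists of $n$ units and a number of block factors. Factor $i$ has $s_i$ levels, each occurring on $n/s_i$ units. A design allots one of $v$ treatments to each unit. Designs are compared only when they have the same setting and the same $v$.

\begin{nota}
(a) $1$ and $J$ are the all-one vector and matrix, and $K_s=I_s-J_s/s$. A contrast is a vector orthogonal to $1$. A matrix $aI+bJ$ is called completely symmetric. $A^+$ is the Moore--Penrose inverse of $A$, and $A\ge B$ means that $A-B$ is non-negative definite (n.n.d.).

(b) $X_i$ is the $0,1$ matrix of units versus levels of factor $i$, and $X_V$ is that of units versus treatments. The incidence matrix of factor $i$ is $N_i=X_V'X_i$.

(c) $X$ is formed by placing the $X_i$ side by side, and $N=X_V'X$. The concurrence matrix of the design $d$ is $\Gamma_d=N'N$. Its blocks are the matrices $N_i'N_j$.
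\end{nota}

The column space of $X$ contains $1$, and the projection onto it is $P=X(X'X)^+X'$. So the C-matrix of $d$ is
\begin{equation}\label{C}
C_d=X_V'(I-P)X_V=X_V'X_V-N(X'X)^+N'.
\end{equation}
We write its eigenvalues as $0=\mu_0(d)\le\mu_1(d)\le\cdots\le\mu_{v-1}(d)$.

\begin{defi}
A design $d$ is \emph{connected} if $\mu_1(d)>0$. It is \emph{equireplicate} if each treatment occurs $r=n/v$ times. When all the factors have the same set of levels, $d$ is \emph{totally binary} if $\sum_iN_i$ is a $0,1$ matrix.
\end{defi}

An equireplicate design satisfies
\begin{equation}\label{rows}
N_i'N_j1=rN_i'1=(rn/s_i)1\quad\text{for all }i,j.
\end{equation}

\section{Optimality tools}

\begin{defi}
A design $d^*$ is \emph{M-better} than $d$ if
\[
\sum_{l<k}\mu_l(d^*)\ge\sum_{l<k}\mu_l(d),\qquad 1\le k\le v.
\]
A member of a class of designs is \emph{M-optimal} in that class if it is M-better than all its members.
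\end{defi}

In a class of connected designs, an M-optimal design minimises $\sum_{l\ge1}f(\mu_l)$ for every non-increasing convex $f$ [Marshall, Olkin and Arnold (2011), Proposition 4.B.2]. Hence it is A- and D-optimal. It is also E-optimal, that is, it maximises $\mu_1$.

\begin{lem}\label{average}
Let $d$ and $d^*$ be equireplicate, and let $\mathcal G$ be a group of permutation matrices commuting with $X'X$. Put
\[
\overline\Gamma_d=\frac1{|\mathcal G|}\sum_{\Pi\in\mathcal G}\Pi\Gamma_d\Pi'.
\]
If $\overline\Gamma_d\ge\Gamma_{d^*}$, then $d^*$ is M-better than $d$.
\end{lem}

\noindent{\bf Proof :} For an n.n.d.\ matrix $A$, let $\sigma_k(A)$ be the sum of its $k$ largest eigenvalues (of all of them, if there are fewer than $k$). By the principle of Fan (1949), $\sigma_k(A)$ is the maximum of $\tr(AZ)$ over the orthogonal projections $Z$ of rank at most $k$. So $\sigma_k$ is convex and non-decreasing.

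Let $R$ be the n.n.d.\ square root of $(X'X)^+$. By (\ref{C}), $C_d=rI-(NR)(NR)'$. The matrices $(NR)(NR)'$ and $(NR)'(NR)=R\Gamma_dR$ have the same non-zero eigenvalues. Therefore
\[
\sum_{l<k}\mu_l(d)=kr-\sigma_k(R\Gamma_dR),
\]
and likewise for $d^*$. Being a polynomial in $X'X$, the matrix $R$ commutes with $\mathcal G$. Hence
\[
\sigma_k(R\Gamma_{d^*}R)\le\sigma_k(R\overline\Gamma_dR)
\le\frac1{|\mathcal G|}\sum_{\Pi\in\mathcal G}\sigma_k(\Pi R\Gamma_dR\Pi')
=\sigma_k(R\Gamma_dR).\qquad\Box
\]

\section{Optimality of $d_1^*$}

\begin{nota}\label{field}
$F$ is the field of order $s=ht+1$, where $h,t\ge2$. The subgroup of order $t$ of $F^*$ is $E_0$. Its cosets $E_k$, $k\in\mathbb Z_h$, are numbered so that $E_kE_l=E_{k+l}$. The treatment set is $F\times\mathbb Z_h$, so that $v=hs$.
\end{nota}

\noindent{\bf The setting :} Choose $p_i\in E_i$ for each $i\in\mathbb Z_h$. The units are the pairs $(a,b)\in F^*\times F$, and factor $i$ has level $ap_i+b$ on $(a,b)$. For $i\ne j$, the map $(a,b)\mapsto(ap_i+b,ap_j+b)$ is a bijection from the units onto the ordered pairs of distinct elements of $F$. Thus
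\begin{equation}\label{set1}
X_i'X_i=(s-1)I,\qquad X_i'X_j=J-I\quad(i\ne j).
\end{equation}

\noindent{\bf The design :} $d_1^*$ allots treatment $(b,k)$ to the units in $E_k\times\{b\}$. It is equireplicate with $r=t$.

The next lemma expresses the balance of the plan of Morgan and Uddin (1996), of which $d_1^*$ is the dual.

\begin{lem}\label{sym}
$d_1^*$ is totally binary, and all its matrices $N_i'N_j$ are completely symmetric.
\end{lem}

\noindent{\bf Proof :} Treatment $(b,k)$ meets factor $i$ at the levels in $b+E_{i+k}$, once each. These sets are disjoint for different $i$, which proves total binarity.

The $(x,y)$ entry of $N_i'N_j$ counts the pairs $(b,k)$ with $x-b\in E_{i+k}$ and $y-b\in E_{j+k}$. For $c\in E_l$ and $e\in F$, the substitution $(b,k)\mapsto(cb+e,k+l)$ shows that it equals the $(cx+e,cy+e)$ entry. The maps $x\mapsto cx+e$ are doubly transitive on $F$, so $N_i'N_j$ is completely symmetric. $\Box$

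\begin{theo}[Bagchi and Bagchi (2020), Theorem 5.1]\label{main}
$d_1^*$ is connected, and it is M-optimal among all equireplicate, totally binary designs in its setting.
\end{theo}

\noindent{\bf Proof :} Let $\mathcal G$ consist of the matrices $I_h\otimes\pi$, where $\pi$ runs over the $s\times s$ permutation matrices. By (\ref{set1}), $\mathcal G$ commutes with $X'X$. Averaging over $\mathcal G$ replaces each block $N_i'N_j$ by the completely symmetric matrix with the same trace and the same sum of entries.

Let $d$ be equireplicate and totally binary. Then the $N_i$ are $0,1$ matrices with disjoint supports, so $\tr(N_i'N_j)$ is $n$ for $i=j$ and $0$ otherwise. By (\ref{rows}), the entries of $N_i'N_j$ sum to $tn$. Thus $\overline\Gamma_d$ is the same for all such $d$. By Lemma \ref{sym},
\[
\overline\Gamma_d=\overline\Gamma_{d_1^*}=\Gamma_{d_1^*}.
\]
So $d_1^*$ is M-better than $d$, by Lemma \ref{average}.

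It remains to check connectedness. For $d_1^*$, the traces and sums above give $N_i'N_i=(s-t)I+(t-1)J$, and $N_i'N_j=t(J-I)$ for $i\neq j$. That is,
\begin{equation}\label{gamma1}
tX'X-\Gamma_{d_1^*}=s(t-1)\,I_h\otimes K_s.
\end{equation}
If $C_{d_1^*}z=0$, then $X_Vz=Xx$ for some $x=(x_i)$, and so $\|Nx\|^2=t^2\|z\|^2=t\|Xx\|^2$. By (\ref{gamma1}), each $x_i$ is a constant vector. Hence so is $z$. $\Box$

\begin{rem}
The spectrum of $d_1^*$ was not needed, but it can be read off from (\ref{gamma1}). On the range of $I_h\otimes K_s$, the matrix $X'X$ acts as $(sI_h-J_h)\otimes I_s$. Its eigenvalues there are $\theta=s$ and $\theta=s-h$, with multiplicities $(h-1)(s-1)$ and $s-1$. They yield the eigenvalues $s(t-1)/\theta$ of $C_{d_1^*}$, namely $t-1$ and $t-1/(s-h)$. One further eigenvalue is $0$. The remaining $h-1$ equal $t$, since $X$ has rank $v-h+1$. This is the result of the Appendix of Bagchi and Bagchi (2020).
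\end{rem}

\section{The designs $d_2^*$ and $d_3^*$}

Theorems 5.2 and 5.4 of Bagchi and Bagchi (2020) assert that $d_2^*$ and $d_3^*$ are M-optimal among all equireplicate designs. The arguments rest on their Lemma 5.10. It claims that $\tr(HH')\ge m^2vr$ whenever $H$ is a sum of $m$ integer $v\times b$ matrices with all row sums equal to $r<b$. This fails for $H=(1,0)+(0,1)$. We first show that the two theorems fail as well, even for the E-criterion.

We keep Notation \ref{field} and put $E_k^0=E_k\cup\{0\}$. Let $\mathcal K$ be the space of vectors $x=(x_i)$ in which each $x_i$ is a contrast in the levels of factor $i$. The column space of $X$ is the orthogonal sum of $\langle1\rangle$ and $X\mathcal K$. In all three settings $X$ is injective on $\mathcal K$, by (\ref{set1}) and by (\ref{set2}) and (\ref{set3}) below.

\begin{lem}\label{E}
For an equireplicate design $d$ in any of these settings,
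\[
\mu_1(d)=r-\max_{0\ne x\in\mathcal K}\frac{\|Nx\|^2}{\|Xx\|^2}.
\]
\end{lem}

\noindent{\bf Proof :} Let $z$ be a treatment contrast of length one. Since $X_Vz\perp1$,
\[
r-z'C_dz=\|PX_Vz\|^2=\max_{0\ne x\in\mathcal K}(z'Nx)^2/\|Xx\|^2.
\]
Now maximise over $z$, noting that $Nx$ is itself a contrast. $\Box$

\subsection{A counterexample for $d_2^*$}

{\bf The setting :} The units are the triples $(a,b,k)$ with $k\in\mathbb Z_h$, $a\in E_k^0$ and $b\in F$. Each $\alpha\in E_0$ is a factor, with level $a\alpha+b$ on $(a,b,k)$. Here $r=t+1$. Put $p=h-1$. A pair $(a,b)$ occurs in one unit if $a\ne0$ and in $h$ units if $a=0$. So $X_\alpha'X_\alpha=(s+p)I$, and $X_\alpha'X_\beta=pI+J$ for $\alpha\ne\beta$. Writing $\hat x=\sum_\alpha x_\alpha$, we get
\begin{equation}\label{set2}
\|Xx\|^2=s\|x\|^2+p\|\hat x\|^2,\qquad x\in\mathcal K.
\end{equation}

\noindent{\bf The designs :} For $\gamma\in F$ with $-\gamma\notin E_0$, let $d(\gamma)$ allot treatment $(b-\gamma a,k)$ to the unit $(a,b,k)$. These designs are equireplicate, and $d_2^*$ is $d(0)$.

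In $d(\gamma)$, treatment $(c,k)$ meets factor $\alpha$ at the levels in $c+(\alpha+\gamma)E_k^0$, once each. As in Lemma \ref{sym}, $N_\alpha'N_\beta$ is completely symmetric. Its row sums are $hr^2$. Its diagonal entries are $hr$ if $\alpha+\gamma$ and $\beta+\gamma$ lie in the same coset of $E_0$, and $h$ otherwise. Therefore
\begin{equation}\label{gamma2}
N_\alpha'N_\beta=
\begin{cases}
r(pI+J)&\text{if the cosets are the same},\\
(p-r)I+(r+1)J&\text{otherwise}.
\end{cases}
\end{equation}

\begin{theo}\label{false2}
Suppose that $t\ge3$ and that the elements $\alpha+\gamma$, $\alpha\in E_0$, lie in distinct cosets of $E_0$ in $F^*$. Then $\mu_1(d(\gamma))\ge t>\mu_1(d_2^*)$. In particular, for $s=13$ and $h=4$, the design $d_2^*$ is neither E-optimal nor M-optimal among connected equireplicate designs.
\end{theo}

\noindent{\bf Proof :} Let $x\in\mathcal K$. Since $rp-(p-r)=s$, equation (\ref{gamma2}) gives, for $d(\gamma)$,
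\[
\|Nx\|^2=s\|x\|^2+(p-r)\|\hat x\|^2\le\|Xx\|^2.
\]
So $\mu_1(d(\gamma))\ge r-1=t$ by Lemma \ref{E}.

For $d_2^*$ we have $\|Nx\|^2=rp\|\hat x\|^2$. When all the $x_\alpha$ are equal, the ratio in Lemma \ref{E} is $rpt/(s+pt)$. This exceeds $1$, because $pt^2>pt+t+1=s$. So $\mu_1(d_2^*)<t$.

For $s=13$ and $h=4$, the subgroup $E_0=\{1,3,9\}$ is the kernel of cubing. Take $\gamma=2$. The elements $3,5,11$ have the distinct cubes $1,8,5$, so they lie in distinct cosets. $\Box$

\begin{rem}
There are infinitely many such examples. Let $s=q^2$ and $t=q-1$, with $q\ge4$ a prime power. Then $E_0$ is the multiplicative group of the subfield of order $q$, and any $\gamma$ outside that subfield satisfies the hypothesis.
\end{rem}

\subsection{A counterexample for $d_3^*$}

{\bf The setting :} Let $s\equiv3\pmod4$ and $h=2$. Thus $E_0$ is the set of non-zero squares, and $-1\notin E_0$. The units are the triples $(a,b,k)\in E_0^0\times F\times\{0,1\}$, so that $r=(s+1)/2$. The factors are $\infty$ and the members of $W=\{\xi\in E_0:1-\xi^2\in E_0\}$. Factor $\xi$ has level $b+a\xi$ if $k=0$, and $b+a/\xi$ if $k=1$. Factor $\infty$ has level $b+(-1)^ka$, except on the units $(0,b,1)$, where it has an extra level $\infty$.

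The levels of distinct factors $\xi,\eta\in W$ differ by $a(\xi-\eta)$ or $-a(\xi-\eta)/(\xi\eta)$, according as $k=0$ or $1$. These differences cover $0$ twice and every other element of $F$ once. The finite levels of $\infty$ differ from those of $\xi$ by $a(1-\xi)$, $a\in E_0^0$, or by $-a(1+\xi)/\xi$, $a\in E_0$. These cover $F$ once, since $1-\xi^2\in E_0$. The extra level meets each level of $\xi$ once. Hence $X_\xi'X_\eta=I+J$ and $X_\xi'X_\infty=J$, while $X_\xi'X_\xi=(s+1)I$ and $X_\infty'X_\infty=sI$. It follows that
\begin{equation}\label{set3}
\|Xx\|^2=s\|x\|^2+\Big\|\sum_{\xi\in W}x_\xi\Big\|^2,\qquad x\in\mathcal K.
\end{equation}

\noindent{\bf The design :} $d_3^*$ allots treatment $(b,k)$ to the unit $(a,b,k)$. Let $L$ be the Paley matrix, with $L(x,y)=1$ if $y-x\in E_0^0$ and $0$ otherwise. It satisfies
\begin{equation}\label{paley}
L1=L'1=r1,\qquad L+L'=I+J,\qquad LL'=L'L=(r/2)(I+J).
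\end{equation}
(For the last identity, note that the maps $x\mapsto cx+e$, $c\in E_0$, preserve $L$ and are transitive on unordered pairs.) The incidence matrices of $d_3^*$ are
\begin{equation}\label{inc3}
N_\xi=\begin{pmatrix}L\\L\end{pmatrix},\qquad
N_\infty=\begin{pmatrix}L&0\\J-L&1\end{pmatrix}.
\end{equation}
So, for all $\xi,\eta\in W$,
\begin{equation}\label{gamma3}
N_\xi'N_\eta=r(I+J),\qquad N_\xi'N_\infty=rJ,\qquad N_\infty'N_\infty=rI+(r-1)J.
\end{equation}

\begin{theo}\label{false3}
Let $s=19$. Let $d$ allot treatment $(b-a,0)$ to the unit $(a,b,0)$ and treatment $(b,1)$ to the unit $(a,b,1)$. Then
\[
\mu_1(d)\ge10-\frac{31}{19}>10-\frac{40}{23}\ge\mu_1(d_3^*).
\]
Hence $d_3^*$ is neither E-optimal nor M-optimal among connected equireplicate designs.
\end{theo}

\noindent{\bf Proof :} Both designs are equireplicate with $r=10$. We have
\[
E_0=\{1,4,5,6,7,9,11,16,17\},\qquad W=\{4,7,16,17\}.
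\]
For $d_3^*$, take $x_\infty=0$ and all four $x_\xi$ equal. By (\ref{set3}) and (\ref{gamma3}), the ratio in Lemma \ref{E} is $160/92=40/23$.

In $d$, treatment $(c,0)$ meets factor $\xi$ at the levels in $c+(1+\xi)E_0^0$, and factor $\infty$ at those in $c+2E_0^0$. Now $5$ and $17$ are squares, while $8$, $18$ and $2$ are not. So the incidence matrices of $d$ arise from (\ref{inc3}) by changing the upper $L$ to $L'$ for the factors $7$, $17$ and $\infty$. Summing the five matrices $N_iN_i'$ with the help of (\ref{paley}), we obtain
\[
NN'=25J_{38}+\begin{pmatrix}25I&5I+L'\\5I+L&25I\end{pmatrix}.
\]
The contrast $(1',-1')'$ has eigenvalue $10$. On pairs of contrasts of length $19$ the eigenvalues are $25\pm\sqrt{35}$, because $(5I+L)(5I+L')=35I+10J$. Thus $\|N'z\|^2\le31\|z\|^2$ for every treatment contrast $z$.

Take $z=Nx$ with $x\in\mathcal K$. Then $\|z\|^2=x'N'z\le\sqrt{31}\,\|x\|\|z\|$. By (\ref{set3}), $\|Nx\|^2\le31\|x\|^2\le(31/19)\|Xx\|^2$, and Lemma \ref{E} completes the proof. $\Box$

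\medskip

This example has five block factors. It does not affect the row-column theorem of Bagchi and Shah (1989).

\subsection{Optimality properties that do hold}

\begin{theo}\label{restricted}
Each of $d_2^*$ and $d_3^*$ is M-optimal among those equireplicate designs in its setting in which all the $s$-level factors have the same incidence matrix.
\end{theo}

\noindent{\bf Proof :} Let $d^*$ be either design. It belongs to the stated class; let $d$ be another member. Let $\mathcal G$ apply one common permutation to the levels of all the $s$-level factors and, in the third setting, an independent permutation to the levels of $\infty$. Then $\mathcal G$ commutes with $X'X$.

The $i$th diagonal blocks of $\overline\Gamma_d$ and $\Gamma_{d^*}$ are completely symmetric, and have equal row sums by (\ref{rows}). Since $N_i$ has integer entries summing to $n$, we have $\tr(N_i'N_i)\ge n$, with equality for $d^*$. So the first block exceeds the second by a non-negative multiple of $K_{s_i}$. In either matrix, all the blocks indexed by two $s$-level factors coincide. In the third setting, the $(\xi,\infty)$ block of $\overline\Gamma_d$ is constant, and so equals $rJ$ by (\ref{rows}).

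Thus $\overline\Gamma_d-\Gamma_{d^*}$ is $c_1J\otimes K_s$ or $\diag(c_1J\otimes K_s,\,c_2K_{s+1})$, with $c_1,c_2\ge0$. Now apply Lemma \ref{average}. $\Box$

\medskip

For the D-criterion no restriction on the competitors is needed. We use the familiar device of expanding one determinant in two ways, so as to pass to the dual plan.

\begin{theo}\label{Dopt}
Each of $d_1^*$, $d_2^*$ and $d_3^*$ is connected and maximises $\prod_{l\ge1}\mu_l(d)$ among all connected designs with $v$ treatments in its setting, whether equireplicate or not.
\end{theo}

\noindent{\bf Proof :} Let the columns of $T_i$ be an orthogonal basis of the contrasts of factor $i$, each of squared length $s_i-1$. Form $Q$ by placing the $X_iT_i$ side by side. Its $\nu=\sum_i(s_i-1)$ columns are a basis of $X\mathcal K$.

Let $d$ have replication numbers $r_1,\dots,r_v>0$, and let $P_V$ be the projection onto the column space of $X_V$. Let $Y$ be $X_V$ with one column deleted. The matrices $[1\;\,Q\;\,Y]$ and $[X_V\;\,Q]$ have the same Gram determinant. Taking Schur complements, we get
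\begin{equation}\label{det}
n\det(Q'Q)\det\big(Y'(I-P)Y\big)=r_1\cdots r_v\,\det\big(Q'(I-P_V)Q\big).
\end{equation}
The last determinant on the left is a principal cofactor of $C_d$. As $C_d$ is symmetric with zero row sums, it equals $v^{-1}\prod_{l\ge1}\mu_l(d)$. So we have to maximise the right side.

Since $T_iT_i'=(s_i-1)K_{s_i}$ and $(I-P_V)X_i1=0$,
\[
\tr\big(Q'(I-P_V)Q\big)=\sum_i(s_i-1)\Big(n-\sum_{\tau,x}\frac{N_i(\tau,x)^2}{r_\tau}\Big)\le\nu(n-v),
\]
where $\tau$ runs over the treatments and $x$ over the levels. By the inequality of the arithmetic and geometric means, the right side of (\ref{det}) is at most $(n/v)^v(n-v)^\nu$.

For the three designs, (\ref{gamma1}), (\ref{gamma2}) and (\ref{gamma3}) give
\[
X'(I-P_V)X=X'X-r^{-1}\Gamma_d=\diag\Big(\frac{n-v}{s_i-1}K_{s_i}\Big).
\]
Hence $Q'(I-P_V)Q=(n-v)I$, and the bound is attained. The bound is positive, so the designs are connected. $\Box$

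\section{References}

\begin{enumerate}
\item Bagchi, S. and Bagchi, B. (2020). Optimality of multi-way designs. arXiv preprint, December 2020.

\item Bagchi, S. and Bagchi, B. (2021). Aspects of optimality of plans orthogonal through other factors and related multiway designs. J. Stat. Theory Pract., vol. 15.

\item Bagchi, S. and Shah, K.R. (1989). On the optimality of a class of row-column designs. J. Statist. Plann. Inference, vol. 23, 397--402.

\item Bailey, R.A., Cameron, P.J. and Nilson, T. (2017). Sesqui-arrays, a generalisation of triple arrays. arXiv:1706.02930.

\item Cheng, C.-S. (1978). Optimal designs for the elimination of multi-way heterogeneity. Ann. Statist., vol. 6, 1262--1272.

\item Eccleston, J.A. and Kiefer, J. (1981). Relationships of optimality for individual factors of a design. J. Statist. Plann. Inference, vol. 5, 213--219.

\item Fan, K. (1949). On a theorem of Weyl concerning eigenvalues of linear transformations I. Proc. Nat. Acad. Sci. USA, vol. 35, 652--655.

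\item Giovagnoli, A., Pukelsheim, F. and Wynn, H.P. (1987). Group invariant orderings and experimental designs. J. Statist. Plann. Inference, vol. 17, 159--171.

\item Kiefer, J. (1975). Construction and optimality of generalized Youden designs. In: Srivastava, J.N. (ed.), A Survey of Statistical Design and Linear Models. North-Holland, Amsterdam, 333--353.

\item Marshall, A.W., Olkin, I. and Arnold, B.C. (2011). Inequalities: Theory of Majorization and Its Applications, 2nd edn. Springer, New York.

\item Morgan, J.P. and Uddin, N. (1996). Optimal blocked main effects plans with nested rows and columns and related designs. Ann. Statist., vol. 24, 1185--1208.

\item Mukhopadhyay, A.C. and Mukhopadhyay, S. (1984). Optimality in a balanced multi-way heterogeneity set up. In: Statistics: Applications and New Directions. Indian Statistical Institute, 466--477.

\item Shah, K.R., Raghavarao, D. and Khatri, C.G. (1976). Optimality of two and three factor designs. Ann. Statist., vol. 4, 419--422.
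\end{enumerate}

\end{document}
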